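# An Internal Model Principle for Lipschitz Regulators of Uncertain Minimum-Phase Linear Time-Varying Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies when a finite-dimensional nonlinear controller can regulate an uncertain linear time-varying system exactly. The plants are single-input single-output and minimum phase, with known control direction and relative degree $r$. The exosystem is neutrally stable, and all coefficients depend continuously, uniformly in time, on a parameter in a compact metric space. Controllers must be locally Lipschitz, uniformly in time, and keep the closed loop uniformly bounded. We introduce the window dimension $D$ of the ideal inputs, a box-counting dimension measured on late time windows, and prove that every exact regulator has at least $D$ states. Conversely, suppose that the exosystem is known, or that the ideal inputs due to its uncertain part satisfy a nondegenerate linear differential relation. Then an exact regulator exists if and only if $D<\infty$. For a known exosystem, the least order lies between $D$ and $64D+r+20$. Separability, persistent excitation, and finiteness of the number of parameters are not required. The construction proves existence and gives no convergence rate.

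## 1 Introduction

Output regulation asks for a feedback law that keeps the closed loop bounded and asymptotically removes the error caused by an exosystem. For linear time-invariant systems, the internal model principle [1] specifies what a robust regulator must contain, and hence how many states it needs. For linear time-varying (LTV) systems the question is harder, because uncertainty changes the waveform of the ideal input that holds the error at zero.

Robust regulators for periodic systems have been obtained under structural conditions [2] and with infinitely many states [3]. Zha and Zhang [4] showed that a finite-dimensional linear internal model exists precisely when the ideal inputs have a finite linear parameterization up to vanishing terms. A single uncertain gain can destroy this property. In [5], the starting point of this paper, they used nonlinear controllers built from a nonmonic differential relation for the ideal input. Their regulation is exact when the relation coefficients are finite sums of products of a function of time and a function of the parameter. For general continuous parameter dependence it is practical, meaning that each accuracy has its own controller. This leaves open where exact regulation really ends, and what replaces finite linear dimension when the controller is nonlinear.

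The nonlinear literature does not locate this boundary. For autonomous minimum-phase systems, Marconi, Praly, and Isidori [6] construct regulators that are continuous but need not be Lipschitz. Bin, Astolfi, and Marconi [7] give a problem for which no smooth finite-dimensional regulator tolerates all small continuous perturbations. Error-driven parameter search handles stabilization [8] and finitely many nonlinearly entering parameters [9, 10]. To our knowledge, no necessary and sufficient condition has been published for exact regulation of uncertain LTV systems by finite-dimensional Lipschitz controllers.

This paper gives such a condition for compact families of minimum-phase plants with neutrally stable exosystems (Assumption 1) and for uniformly bounded Lipschitz regulation (Definition 2.1). There are three contributions.

1. We define the window dimension of the ideal inputs and prove that it bounds the order of every exact regulator from below.
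2. We prove that finite window dimension is sufficient when the exosystem is known, or when its uncertain part admits a relation of the type used in [5] (Assumption 2). The relation coefficients need not be separable. For a known exosystem, the least order is determined up to a universal factor and an additive term $r+20$. The main step is a realization theorem: every finite subfamily is eventually generated by a differential equation whose order and Lipschitz constant do not depend on the subfamily.
3. We evaluate the criterion. Under Assumptions 1 and 2, Hölder dependence on finitely many parameters always permits exact regulation. For a plant whose gain contains an unknown function of a scheduling signal, exact regulation is possible if and only if the speed of that signal tends to zero. A last example shows that Assumption 2 cannot simply be omitted.

## 2 Preliminaries

### 2.1 Problem Formulation

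We work with the Byrnes–Isidori form used in [5]:

$$
\begin{aligned}
\dot w&=Sw,\\
\dot\xi_i&=\xi_{i+1}+P_iw,\qquad 1\le i<r,\\
\dot\xi_r&=\alpha\xi+\gamma z_p+bu+P_rw,\\
\dot z_p&=A_zz_p+\beta\xi_1+P_zw,\qquad e=\xi_1+Qw .
\end{aligned}\tag{1}
$$

Here $w\in\mathbb R^q$, $\xi\in\mathbb R^r$, $z_p\in\mathbb R^{n-r}$, and $u,e\in\mathbb R$. Each coefficient is a known function of $(t,\mu)$. The unknown $\mu$ lies in a known nonempty compact metric space $\mathcal P$, which may be a set of functions. We write $\Phi_A$ for the transition matrix of $A$, and $C_b^s$ for the functions on $[0,\infty)$ with bounded continuous derivatives up to order $s$.

**Assumption 1 (Standing conditions).** The following hold with constants independent of $\mu$.

- (i) Each coefficient is a continuous map from $\mathcal P$ into $C_b^{r+m+1}$. Here $m$ is the integer in Assumption 2, and $m=0$ when that assumption is not imposed.
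- (ii) $\|\Phi_S(t,\tau;\mu)\|\le M_S$ for all $t,\tau\ge0$.
- (iii) $A_z$ is uniformly exponentially stable.
- (iv) $b(t,\mu)\ge b_{\min}>0$.

Item (ii) is the neutral stability assumed in [4]. It is stronger than the forward bound in [5]. A known negative control direction is handled by changing the sign of $u$.

A controller of order $N$,

$$
\dot\zeta=f(t,\zeta,e),\qquad u=h(t,\zeta,e),\qquad \zeta\in\mathbb R^N, \tag{2}
$$

is *admissible* if $f$ and $h$ are piecewise continuous in $t$ and, on each bounded set of $(\zeta,e)$, are bounded and Lipschitz uniformly in $t\ge0$. This excludes sliding modes and gains that grow without bound, which can suppress disturbances without modeling them.

**Definition 2.1 (Exact regulator).** An admissible controller with a fixed initial state is an *exact regulator* if, for all $\mu\in\mathcal P$, $|w(0)|\le1$, and $|(\xi,z_p)(0)|\le1$, the closed-loop solutions exist on $[0,\infty)$, have a common bound, and satisfy $e(t)\to0$.

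Since (1) is linear, the radius one is only a normalization. Below, $M$ denotes a constant that may change between formulas, and $a_+=\max\{a,0\}$. A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(\delta)\to0$ as $\delta\to0$.

### 2.2 The Ideal-Input Family

Following [5, Section 2.2], put

$$
\begin{gathered}
X_1=-Q,\qquad X_{i+1}=\dot X_i+X_iS-P_i,\qquad X=\operatorname{col}(X_1,\dots,X_r),\\
D_g=P_z-\beta Q,\qquad r_g=\dot X_r+X_rS-\alpha X-P_r .
\end{gathered}
$$

The ideal input is generated by

$$
\dot z_g=A_zz_g+D_gw,\qquad z_g(0)=0,\qquad u^\star=(r_gw-\gamma z_g)/b. \tag{3}
$$

The deviations $E=\xi-Xw$ and $z=z_p-z_g$ satisfy $E_1=e$ and

$$
\dot z=A_zz+\beta e,\qquad \dot E_i=E_{i+1}\ \ (i<r),\qquad \dot E_r=\alpha E+\gamma z+b(u-u^\star). \tag{4}
$$

We have $z_g=\Pi w$ and $u^\star=Rw$, where $R=(r_g-\gamma\Pi)/b$ and

$$
\Pi(t,\mu)=\int_0^t\Phi_{A_z}(t,\tau;\mu)D_g(\tau,\mu)\Phi_S(\tau,t;\mu)\,d\tau . \tag{5}
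$$

With $\psi_\mu(t)=R(t,\mu)\Phi_S(t,0;\mu)$, the *ideal-input family* is

$$
\mathcal U=\{\psi_\mu(\cdot)w_0:\ \mu\in\mathcal P,\ |w_0|\le1\}.
$$

**Lemma 2.1.** Under Assumption 1, $\Pi$ and $R$ are continuous maps from $\mathcal P$ into $C_b^0$, and $\mathcal U$ is bounded in $C_b^{m+1}$.

*Proof.* The part of (5) with $t-\tau>L$ is uniformly small for large $L$. For $|t-\tau|\le L$, Gronwall's inequality shows that both transition matrices are continuous in $\mu$, uniformly in $t$ and $\tau$. This proves the first claim. The second follows by differentiating (3). ∎

For the sufficiency result, write $w=\operatorname{col}(w_1,w_2)$ and $S=\operatorname{diag}(S_1(t),S_2(t,\mu))$, with $w_2\in\mathbb R^{q_2}$. Either block may be absent, so this splitting is no restriction. Split $\psi_\mu=[\psi_{\mu,1}\ \ \psi_{\mu,2}]$ accordingly.

**Assumption 2.** Either the exosystem is known, in which case $q_2=m=0$, or there is $m\ge1$ such that every $y=\psi_{\mu,2}v$ with $v\in\mathbb R^{q_2}$ satisfies

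$$
\Big|\sum_{j=0}^m a_j(t,\mu)y^{(j)}(t)\Big|\le Me^{-\lambda t}|v|,\qquad |a_j|\le M,\qquad a_m\ge a_{\min}>0, \tag{6}
$$

with positive constants $M,\lambda,a_{\min}$ independent of $t,\mu,v$.

This is the nonmonic relation of [5, Definition 3.1], imposed only on the uncertain part of the exosystem. Sufficient conditions for it are given in [5, Section 4]. Our design uses $m$ and the constants in (6), but not the functions $a_j$.

## 3 Window Dimension and Exact Regulation

Let $\mathcal Y$ be a uniformly bounded family of vector-valued functions on $[0,\infty)$. Let $\mathcal N(\mathcal Y;t,L,\varepsilon)$ be the least number of sets covering $\mathcal Y$, each of diameter at most $\varepsilon$ in the seminorm $\sup_{[t,t+L]}|\cdot|$. Its logarithm is the $\varepsilon$-entropy [11] on that window.

**Definition 3.1 (Window dimension).** The number $\dim_w\mathcal Y\in[0,\infty]$ is the infimum of all $d\ge0$ for which there are $C,\lambda>0$ such that

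$$
\limsup_{t\to\infty}\mathcal N(\mathcal Y;t,L,\varepsilon)\le Ce^{\lambda L}\varepsilon^{-d}\qquad\text{for all }L>0,\ 0<\varepsilon\le1. \tag{7}
$$

It follows directly that $\dim_w$ is monotone, invariant under nonzero scaling, and subadditive on Cartesian products. It is also unchanged if the members of $\mathcal Y$ are perturbed by terms that tend to zero uniformly.

**Theorem 3.1 (Internal model principle).** Suppose Assumption 1 holds, and let $D=\dim_w\mathcal U$.

(i) Every exact regulator has order $N\ge D$.

(ii) If Assumption 2 also holds and $D<\infty$, there is an exact regulator of order

$$
N\le 64(q_2+1)(D+m)+m+r+20. \tag{8}
$$

It is globally Lipschitz, uniformly in time. For all $\mu\in\mathcal P$ and $|w(0)|\le1$, it gives bounded solutions and $e\to0$ from every initial state of the plant and controller.

Thus, under Assumptions 1 and 2, an exact regulator exists if and only if $D<\infty$. For a known exosystem, the least order then satisfies $D\le N_{\min}\le64D+r+20$.

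*Proof.* When $e$ is small, the controller state at time $t$ determines the input on $[t,t+L]$ with sensitivity at most exponential in $L$. Appendix A.1 turns this observation into (7) with $d=N$, which proves (i). Part (ii) is proved in Sections 4 and 5. ∎

**Remark 3.1.** If $\mathcal U$ is a ball in a $k$-dimensional shift-invariant space of trigonometric sums, then $D=k$, as in the classical principle. In general, $D$ can be finite when the linear span of $\mathcal U$ is infinite dimensional. Because the time limit in (7) is taken first, $D$ can even be finite when $\mathcal U$ has infinite box dimension in $C_b^0$.

The criterion can be checked from the system data. Let $\mathcal G$ be the family of coefficient functions $(S,A_z,D_g,r_g,\gamma,b)(\cdot,\mu)$, $\mu\in\mathcal P$.

**Proposition 3.1.** Under Assumption 1, $D\le\dim_w\mathcal G+q+n-r$.

*Proof.* On $[t,t+L]$, the signal $u^\star$ is determined by these coefficients and the uniformly bounded vector $(w,z_g)(t)\in\mathbb R^{q+n-r}$. By Gronwall's inequality, this dependence is Lipschitz with constant $Me^{ML}$. Cover both sets of data at accuracy $\varepsilon e^{-ML}/(2M)$ and multiply the covering numbers. ∎

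**Corollary 3.1 (Finitely many parameters).** Suppose Assumptions 1 and 2 hold, $\mathcal P\subset\mathbb R^{n_\mu}$, and the maps in Assumption 1(i) are Hölder with exponent $a>0$. Then $D\le n_\mu/a+q+n-r$, and an exact regulator exists.

*Proof.* A grid in $\mathcal P$ of mesh proportional to $\varepsilon^{1/a}$ gives $\dim_w\mathcal G\le n_\mu/a$. Apply Proposition 3.1 and Theorem 3.1. ∎

This covers the DC motor of [5, Section 6.2], for which practical regulation is obtained there.

**Corollary 3.2 (Periodic signals).** Suppose Assumption 1 holds, all coefficients are $T$-periodic, and the exosystem is known and has $T$-periodic solutions. Then $D$ is the upper box dimension in $C[0,T]$ of the steady-state ideal inputs. An exact regulator, not necessarily periodic, exists if and only if this dimension is finite.

*Proof.* By (3), the ideal inputs converge uniformly to $T$-periodic functions. For $L\ge T$, the window covering numbers of these functions equal their covering numbers in $C[0,T]$. For $L<T$ they are no larger. ∎

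## 4 Existence and Construction of Lipschitz Internal Models

Any finite set of signals can be generated by storing its index in one constant state. The Lipschitz constant of the readout then generally grows with the number of signals. The next theorem avoids this growth. Generator states and outputs are measured in the maximum norm, here and in Section 5.

**Theorem 4.1 (Uniform realization).** Let $\mathcal K$ be a uniformly bounded family of continuous vector-valued functions, and let $\ell>4\dim_w\mathcal K$ be an integer. There are $\Lambda\ge1$ and times $T_1,T_2,\dots$ with the following property. For any $K$ and any $c_1,\dots,c_K\in\mathcal K$, there are continuous maps $f,h$ on $[T_K,\infty)\times\mathbb R^{4\ell}$ and curves $x_j$ such that

$$
\dot x_j=f(t,x_j),\qquad h(t,x_j(t))=c_j(t),\qquad |x_j(t)|\le1\qquad(t\ge T_K).
$$

Both maps are bounded by $\Lambda$ and $\Lambda$-Lipschitz in $x$, and $f(t,x)=0$ for $|x|\ge2$.

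*Proof.* We encode each signal at many accuracies. Finer descriptions have smaller amplitudes and are replaced less often.

*Step 1: Scales.* Take $d<\ell/4$ and $C,\lambda$ satisfying (7) for $\mathcal K$. Choose $\tau_0>0$ with $\lambda\tau_0+4d<\ell$. Let $1/A_1\ge4$ be an integer, and set

$$
A_{i+1}=A_i^2,\qquad L_i=\tau_0\log(1/A_i).
$$

Then $L_{i+1}=2L_i$ and $\sum_{i'\ge i}A_{i'}\le2A_i$. If $A_1$ is small enough, then for all $i$,

$$
Ce^{\lambda L_i}A_{i+2}^{-d}=CA_i^{-\lambda\tau_0-4d}\le A_i^{-\ell}.
$$

Call the intervals $[lL_i,(l+1)L_i)$, $l\in\mathbb N$, the *blocks* of level $i$. For every sufficiently late block $B$ of level $i$, we can partition $\mathcal K$ into at most $A_i^{-\ell}$ classes of diameter at most $A_{i+2}$ on $B$. Choose a representative of each class. Give the classes distinct *codes* in the grid $\{0,A_i,\dots,1-A_i\}^\ell$.

*Step 2: Consistent codes.* Given $K$, choose $I$ with $K\le A_I^{-\ell}$. Use the blocks above at levels $i<I$, and a single block $[0,\infty)$ at level $I$. The *parent* of a block is the block of the next level containing it.

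On the top block, represent $c_j$ by itself and give the indices $j$ distinct codes in the level-$I$ grid. Then proceed downward. On a block $B$, represent $c_j$ by the representative of the class that contains its representative on the parent of $B$. Let $v_B^j$ be the resulting code. Two facts follow.

- (a) If $j$ and $k$ have the same code on the parent of $B$, they have the same code on $B$.
- (b) If they have the same code on a block $B$ of level $i$, then $|c_j-c_k|\le4A_{i+2}$ on $B$.

For (b), note that the successive approximation errors on $B$ sum to at most $2A_{i+2}$ for each signal.

*Step 3: Trajectories.* For a block $B$ of level $i<I$, choose a $C^1$ envelope $\rho_B$ with values in $[0,A_i]$. It equals $A_i$ when $\operatorname{dist}(t,B)\le L_i/8$, vanishes when $\operatorname{dist}(t,B)\ge L_i/4$, and satisfies

$$
|\dot\rho_B|\le\Lambda_1(\rho_B+A_{i+2}),\qquad \Lambda_1=64/\tau_0. \tag{9}
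$$

This is possible because $\log(\rho_B+A_{i+2})$ must change by $\log(1+A_i^{-3})\le4L_i/\tau_0$ in time $L_i/8$. For the top block, set $\rho_B\equiv A_I$.

Call a block $B$ of level $i$ *active* at $t$ if $\operatorname{dist}(t,B)<L_i/4$. Since $L_i/4=L_{i+1}/8$, the parent of an active block is active and has its envelope at full height. Choose $T_K$ so that all blocks below level $I$ that are active after $T_K$ are late enough for Step 1. This choice depends only on $I$.

Divide $\mathbb R^{4\ell}$ into four *registers* $\mathbb R^\ell$. Place the code of the $l$th block of level $i$ in register $(i\bmod2,\ l\bmod2)$, taking $l=0$ for the top block. Each register then has at most one active block of each level. Define

$$
x_j(t)=\sum_B\rho_B(t)v_B^j .
$$

Then $|x_j|\le1$ and $|\dot x_j|\le2\Lambda_1$.

*Step 4: Separation.* Fix $t\ge T_K$ and $j\ne k$. Put $\Delta=|x_j(t)-x_k(t)|$ and $\Delta_B=|v_B^j-v_B^k|\le1$. Let $i$ be the least level with an active block for which $\Delta_B\ne0$.

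Consider an active block $B$ of level $i'\in\{i,i+1\}$. In its register, lower levels contribute nothing to $x_j-x_k$, and higher levels contribute at most $2A_{i'+2}$. Hence

$$
\Delta\ge\rho_B\Delta_B-2A_{i'+2}. \tag{10}
$$

Distinct codes of level $i'$ differ by at least $A_{i'}$. Therefore

$$
\rho_B=A_{i'}\text{ and }\Delta_B\ne0\quad\Longrightarrow\quad \Delta\ge A_{i'+1}-2A_{i'+2}\ge A_{i'+1}/2. \tag{11}
$$

By (a), we may apply (11) to the parent of a differing active block of level $i$, or to the top block if $i=I$. In either case $A_{i+2}\le2\Delta$. Then (10) gives $\rho_B\Delta_B\le5\Delta$ at levels $i$ and $i+1$.

Each register contains at most one active block of these two levels. By (9), its levels from $i+2$ upward contribute at most $4\Lambda_1A_{i+2}$ to the velocity difference. Thus

$$
|\dot x_j(t)-\dot x_k(t)|\le\Lambda_1(5\Delta+A_{i+2})+4\Lambda_1A_{i+2}\le15\Lambda_1\Delta. \tag{12}
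$$

To compare the outputs, let $B$ be the level-$i$ block containing $t$.

- If $\Delta_B=0$, then (b) gives $|c_j(t)-c_k(t)|\le4A_{i+2}\le8\Delta$.
- If $\Delta_B\ne0$ and $i>1$, then (11) gives $A_{i+1}\le2\Delta$. The codes agree on the level-$(i-1)$ block containing $t$, so $|c_j(t)-c_k(t)|\le4A_{i+1}\le8\Delta$.
- If $\Delta_B\ne0$ and $i=1$, then $\Delta\ge A_2/2$, and $\mathcal K$ is uniformly bounded.

Together with (12), this gives a constant $\Lambda_2$, independent of $K$ and of the chosen signals, such that

$$
\max\{|\dot x_j-\dot x_k|,\ |c_j-c_k|\}\le\Lambda_2|x_j-x_k|\qquad(t\ge T_K).
$$

*Step 5: Extension.* Apply McShane's formula [12] componentwise:

$$
f(t,x)=\min_j\{\dot x_j(t)+\Lambda_2|x-x_j(t)|\},\qquad h(t,x)=\min_j\{c_j(t)+\Lambda_2|x-x_j(t)|\}.
$$

These maps are continuous, are $\Lambda_2$-Lipschitz in $x$, and take the required values on the curves. Truncate their components at a common bound for $\dot x_j$ and $\mathcal K$, and multiply $f$ by $\min\{1,(2-|x|)_+\}$. The resulting maps have the stated properties for some fixed $\Lambda$. ∎

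**Remark 4.1.** Reusing finitely many coordinates for well-separated scales is the device behind Assouad's embedding theorem [13]. Here the codes must also be replaced while the system runs. Property (a) permits this, because a fading code is determined by a finer code held at full height. A related realization problem for attractors is treated in [14], using Assouad dimension and vector fields that are Lipschitz up to a logarithmic factor.

## 5 Constructive Design for Exact Regulation

Throughout this section, Assumptions 1 and 2 hold and $D<\infty$.

### 5.1 Stable Filtering and Readout

When $S_2$ is uncertain, ideal inputs for nearby parameters may drift apart in phase. A stable filter corrects for this drift. For a known exosystem, the filter and Lemma 5.1 are omitted, and the readout below is simply $H=y$.

**Lemma 5.1.** There are a Hurwitz matrix $F\in\mathbb R^{m\times m}$, a vector $G$, and $\lambda_f>0$ with the following property. Let $J_\mu=[J_{\mu,1}\ \ J_{\mu,2}]$ solve $\dot J_\mu=FJ_\mu+G\psi_\mu$ with $J_\mu(0)=0$. Then, for all $t,\mu,v$,

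$$
|\psi_{\mu,2}(t)v|\le2|J_{\mu,2}(t)v|+Me^{-\lambda_ft}|v|. \tag{13}
$$

*Proof.* See Appendix A.2. ∎

The unknown to be searched for is $\theta=(\mu,w_1(0))$. It lies in the compact metric space $\Theta=\mathcal P\times\{|w_1|\le1\}$. Define

$$
c_\theta=\big(\psi_{\mu,1}w_1(0),\ J_{\mu,1}w_1(0),\ \psi_{\mu,2},\ J_{\mu,2}\big),\qquad \mathcal K=\{c_\theta:\theta\in\Theta\}.
$$

For $c=(y,\bar\eta,\psi,J)$ and $\eta\in\mathbb R^m$, define the readout

$$
H(c,\eta)=y+\min_{|v|\le M_S^2}\big\{\psi v+2|\eta-\bar\eta-Jv|\big\}. \tag{14}
$$

It is globally Lipschitz, with constant $2$ in $\eta$, and needs no rank condition on $J$. Write $\eta^\star=J_\mu w(0)$ for the filtered ideal input.

**Lemma 5.2.** One has $\dim_w\mathcal K\le(q_2+1)(D+m)$. Moreover, there is a modulus $\omega$ such that, for all true data with $|w(0)|\le1$ and all $\theta'\in\Theta$,

$$
|H(c_{\theta'}(t),\eta^\star(t))-u^\star(t)|\le\omega(\operatorname{dist}(\theta,\theta'))+Me^{-\lambda_ft}. \tag{15}
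$$

The exponential term is absent for a known exosystem.

*Proof.* Each $c_\theta$ consists of $q_2+1$ members of $\mathcal U$ and their filter states. On a window, a filter state is a uniformly Lipschitz function of its input and its bounded initial value in $\mathbb R^m$. Each such pair therefore contributes at most $D+m$ to the dimension.

As in Lemma 2.1, $J_\mu(t)=\Sigma(t,\mu)\Phi_S(t,0;\mu)$, where $\Sigma$ is continuous from $\mathcal P$ into $C_b^0$. Fix $t$, write $\theta'=(\mu',w_{10}')$, and put

$$
v'=\Phi_{S_2}(0,t;\mu')w_2(t),\qquad w'=\operatorname{col}\big(\Phi_{S_1}(t,0)w_{10}',\ w_2(t)\big).
$$

Then $|v'|\le M_S^2$ and $|w'-w(t)|\le M_S|w_{10}'-w_1(0)|$. Hence $u'=R(t,\mu')w'$ and $\eta'=\Sigma(t,\mu')w'$ differ from $u^\star(t)$ and $\eta^\star(t)$ by at most a fixed modulus of $\operatorname{dist}(\theta,\theta')$. Also,

$$
H(c_{\theta'}(t),\eta')-u'=\min_{|v|\le M_S^2}\big\{\psi_{\mu',2}(v-v')+2|J_{\mu',2}(v-v')|\big\}.
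$$

This is at most zero, by taking $v=v'$, and at least $-Me^{-\lambda_ft}$, by (13). The Lipschitz bound in $\eta$ now gives (15). ∎

**Lemma 5.3 (Uniform stabilization).** There is a strictly proper linear time-invariant system with input $e$, state $\hat E\in\mathbb R^r$, and output $u_s$, with the following property. Suppose

$$
\dot\eta=F\eta+Gu,\qquad u=\mathcal H(t,\eta)+u_s, \tag{16}
$$

where $\mathcal H$ is piecewise continuous in $t$ and $2$-Lipschitz in $\eta$. Put $d(t)=\mathcal H(t,\eta^\star(t))-u^\star(t)$ and $\Xi=(E,z,\eta-\eta^\star,\hat E)$. Then

$$
|\Xi(t)|\le M_0e^{-\lambda_0(t-\tau)}|\Xi(\tau)|+M_0\sup_{[\tau,t]}|d|,\qquad t\ge\tau\ge0, \tag{17}
$$

where $M_0,\lambda_0>0$ are independent of $\mu$ and $\mathcal H$.

*Proof.* See Appendix A.3. ∎

### 5.2 Controller Design

The controller moves a scalar $s$ monotonically through the candidates. The principle that an error-driven search can be too slow to pass a correct value comes from the nonuniform small-gain method of [9].

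*Candidates.* Let $\mathcal C\subset[0,\tfrac12]$ be a Cantor set. Every nonempty compact metric space is a continuous image of $\mathcal C$ [15, Theorem 4.18]. Take a continuous map of $\mathcal C$ onto $\Theta$ and extend it periodically to $\mathcal C+\mathbb Z$. For $s\in\mathbb R$, let $\vartheta(s)$ be its value at the nearest point of $\mathcal C+\mathbb Z$, choosing the left point in a tie.

Call $s^\star\in\mathcal C+\mathbb Z$ a *target* if $\vartheta(s^\star)$ is the true $\theta$. Every closed interval of length one contains a target. The point of $\mathcal C+\mathbb Z$ nearest to $s$ lies within $2|s-s^\star|$ of $s^\star$. Thus (15) gives one modulus $\omega_*$, independent of the true data, such that for every $s$ and every target,

$$
|H(c_{\vartheta(s)}(t),\eta^\star(t))-u^\star(t)|\le\omega_*(|s-s^\star|)+Me^{-\lambda_ft}. \tag{18}
$$

*Epochs.* Let $t_k=k(k-1)$ and $\mathcal I_k=[t_k,t_{k+1})$ for $k\ge1$. Each half of $\mathcal I_k$ has length $k$. Apply Theorem 4.1 with $\ell=\lfloor4\dim_w\mathcal K\rfloor+1$. Let $K_k$ be the largest $K\le k$ with $T_K\le t_k$. It is defined for all $k$ from some $k_0$ onward, is nondecreasing, and tends to infinity.

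For $k\ge k_0$, let $f_k,h_k,x_{k,j}$ realize the signals $c_{\vartheta(j/K_k)}$ on $\mathcal I_k$. The index $j\in\mathbb Z$ is read modulo $K_k$.

*Loading maps.* Define $\mathcal Z_k(s)=(Z^0,Z^1,W)(K_ks)\in\mathbb R^{8\ell+1}$ as follows. For $\iota\in\{0,1\}$ and each integer $j\equiv\iota\pmod 2$, set

$$
Z^\iota(a)=x_{k,j}(t_k)\ \text{ for }|a-j|\le\tfrac23,\qquad W(a)=\iota\ \text{ for }|a-j|\le\tfrac13.
$$

Interpolate linearly on the remaining intervals. Then $|\mathcal Z_k|\le1$, and $\mathcal Z_k$ is $3K_k$-Lipschitz. Give $Z^0$ the weight $1-W$ and $Z^1$ the weight $W$. Every component of positive weight is then exactly some $x_{k,j}(t_k)$ with $|j/K_k-s|\le1/K_k$. For $k<k_0$, set $f_k$, $h_k$, and $\mathcal Z_k$ to zero.

*Internal model.* The controller has two banks of states $Z=(x^0,x^1,\varpi)\in\mathbb R^{8\ell+1}$, which exchange roles at each $t_k$. During $\mathcal I_k$, the running bank obeys

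$$
\begin{gathered}
\dot x^\iota=f_k(t,x^\iota),\qquad \dot\varpi=0,\\
\mathcal H(t,\eta)=(1-\bar\varpi)H(h_k(t,x^0),\eta)+\bar\varpi H(h_k(t,x^1),\eta),
\end{gathered}\tag{19}
$$

where $\bar\varpi$ is $\varpi$ clipped to $[0,1]$. The other bank is erased and then loaded:

$$
\dot Z=\begin{cases}-(4\Lambda+1)Z&\text{on the first half of }\mathcal I_k,\\ \mathcal Z_{k+1}(s)/k&\text{on the second half.}\end{cases} \tag{20}
$$

*Update law.* Put $\Omega(\delta)=M_0\omega_*(2\delta)$. Set $\varepsilon_k=\Omega(1/K_{k-1})+1/k$ for $k>k_0$, and $\varepsilon_k=1$ otherwise, so that $\varepsilon_k\to0$. Define

$$
\varphi(a)=\min\Big\{1,\ \inf_{\delta>0}\big[\delta+(a-\Omega(\delta))_+\big]\Big\}.
$$

This function is nondecreasing and $1$-Lipschitz. It vanishes for $a\le0$, is positive for $a>0$, and satisfies $\varphi(\Omega(\delta))\le\delta$. On $\mathcal I_k$, let $g=\varphi(|e|-\varepsilon_k)$ and

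$$
\dot p=(g-p)_+-\frac pk,\qquad
\dot s=\begin{cases}p_+/(8k)&\text{on the first half of }\mathcal I_k,\\0&\text{on the second half.}\end{cases} \tag{21}
$$

The state $p$ remembers brief errors long enough for them to advance the search.

The controller consists of (16), (19)–(21), and the stabilizer. Its order is $2(8\ell+1)+2+m+r$, which satisfies (8) by Lemma 5.2. It is globally Lipschitz, uniformly in time. Indeed, $\mathcal Z_{k+1}/k$ is $6$-Lipschitz, and the two readouts in (19) have a uniformly bounded difference.

### 5.3 Proof of Theorem 3.1(ii)

Fix a bounded set of plant and controller initial states. All bounds below are uniform over this set, $\mu\in\mathcal P$, and $|w(0)|\le1$. Solutions exist on $[0,\infty)$ because the closed loop is globally Lipschitz.

*Step 1: All states other than $s$ are bounded.* Let $B_0\ge2$ bound both banks initially. Running preserves this bound because $f_k=0$ for $|x|\ge2$. Erasing and loading keep the norm below $\max\{B_0,\ B_0e^{-(4\Lambda+1)k}+1\}=B_0$. Also $|p|\le\bar p:=\max\{1,|p(0)|\}$.

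Since $|h_k|\le\Lambda$, the mismatch $d$ in Lemma 5.3 is bounded. By (17), so are the plant state, $\eta$, $\hat E$, $u$, and $\dot e$.

*Step 2: The error is controlled by the distance to a target.* Write $s_k=s(t_k)$. Since $s$ is constant during loading, the bank that starts running at $t_k$ is within $B_0e^{-(4\Lambda+1)(k-1)}$ of $\mathcal Z_k(s_k)$. For $k\ge2$, the epoch has length $2k\le4(k-1)$. By Gronwall's inequality, the bank stays within $B_0e^{-(k-1)}$ of the exactly loaded solution throughout $\mathcal I_k$.

For $k\ge k_0$, each component of positive weight in that solution generates some $c_{\vartheta(j/K_k)}$ with $|j/K_k-s_k|\le1/K_k$. Hence (18) gives, for every target,

$$
|d(t)|\le\omega_*(|s_k-s^\star|+1/K_k)+Me^{-k},\qquad t\in\mathcal I_k.
$$

Apply (17) with $\tau=t_{k-1}$, and use $\omega_*(a+a')\le\omega_*(2a)+\omega_*(2a')$. The exponentially small terms eventually sum to less than $1/k$. Since $s$ is nondecreasing, there is $k_1\ge3$ such that, for all $k\ge k_1$ and every target $s^\star\ge s_k$,

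$$
|e(t)|\le\Omega(s^\star-s_{k-1})+\varepsilon_k,\quad\text{and hence}\quad g(t)\le s^\star-s_{k-1},\qquad t\in\mathcal I_k. \tag{22}
$$

*Step 3: The search is bounded.* Choose a target $s^\star\in[s_{k_1}+\bar p,\ s_{k_1}+\bar p+1]$, and put $\delta_k=s^\star-s_k$. We claim that, for $k\ge k_1$,

$$
0<\delta_{k-2}\le2\delta_{k-1}\le4\delta_k,\qquad p(t_k)\le\delta_{k-2}. \tag{23}
$$

This holds at $k_1$ because $s$ increases by at most $\bar p/8$ per epoch. Suppose it holds at $k$. Then $g\le\delta_{k-1}$ on $\mathcal I_k$ by (22), and (21) gives

$$
p(t)\le\max\{\delta_{k-1},\ \delta_{k-2}e^{-(t-t_k)/k}\},\qquad t_k\le t\le t_{k+1}.
$$

It follows that $p(t_{k+1})\le\delta_{k-1}$ and $\delta_{k+1}\ge\delta_k-\delta_{k-2}/8\ge\delta_k/2$. This is (23) at $k+1$. Therefore $s(t)<s^\star$ for all $t$, which bounds $s$ uniformly.

*Step 4: The error converges.* The negative part of $p$ decays exponentially, and $\frac{d}{dt}p_+\ge-p_+/k$ almost everywhere on $\mathcal I_k$. Thus, for $t\in\mathcal I_k$, we have $p_+\ge e^{-3}p_+(t)$ throughout the first half of $\mathcal I_{k+1}$. Consequently,

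$$
s_{k+2}-s_{k+1}\ge e^{-3}p_+(t)/8 .
$$

Since $s$ converges, $p\to0$. From $g\le(g-p)_++p$ and (21),

$$
\int_t^{t+1}g\le p(t+1)-p(t)+2\int_t^{t+1}|p|\longrightarrow0 .
$$

Suppose $|e|\ge a>0$ at arbitrarily late times. Since $\dot e$ is bounded and $\varepsilon_k\to0$, we would have $g\ge\varphi(a/4)>0$ on arbitrarily late intervals of fixed length. This contradiction proves $e\to0$. ∎

## 6 Illustrative Examples

### 6.1 An Unknown Function of a Scheduling Signal

We replace the unknown constant in [5, Example 1] by an unknown function:

$$
\dot w=0,\qquad \dot\xi=-\xi+\big(2+\sin t+\mu(\kappa(t))\big)u,\qquad e=\xi-w. \tag{24}
$$

The scheduling signal $\kappa\in C_b^2$ is known and takes values in $[-1,1]$. Let $\mathcal P$ consist of all $\mu\in C^2[-1,1]$ with $|\mu|,|\mu'|,|\mu''|\le\frac12$ and $1$-Lipschitz $\mu''$. This set is compact in $C^2$, and Assumptions 1 and 2 hold with $m=q_2=0$.

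**Proposition 6.1.** System (24) has an exact regulator if and only if $\dot\kappa(t)\to0$.

*Proof.* The ideal input is $u^\star=w/(2+\sin t+\mu(\kappa(t)))$. Suppose $\dot\kappa\to0$. On late windows of fixed length, $\mu\circ\kappa$ is then uniformly close to a constant. The windows of $\mathcal U$ approach a Lipschitz family with two parameters, so $D\le2$.

Otherwise, since $\ddot\kappa$ is bounded, there are arbitrarily late unit windows on which $\kappa$ sweeps an interval of some fixed length. Place $K$ disjoint smooth bumps of height $cK^{-3}$ in this interval. For a small $c>0$ independent of $K$, the sum of any subset of the bumps belongs to $\mathcal P$. With $w=1$, this gives

$$
\limsup_{t\to\infty}\mathcal N(\mathcal U;t,1,cK^{-3}/16)\ge2^K\qquad\text{for all }K.
$$

Hence $D=\infty$. Both conclusions follow from Theorem 3.1. ∎

For $\kappa(t)=\sin\sqrt{1+t}$, finitely many states thus reject an infinite-dimensional uncertainty exactly, although every value of $\mu$ keeps recurring. For $\kappa(t)=\sin\epsilon t$, no finite order suffices, however small $\epsilon>0$ is.

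The compact convex set $\mathcal P$ is a continuous image of $[0,1]$, as one sees by interpolating a Cantor parameterization linearly. The second case can therefore be written with one continuously entering scalar parameter. The practical regulation of [5, Corollary 5.1 and Remark 5.4] applies to it through the relation $b\dot u^\star+\dot bu^\star=0$. That result cannot in general be improved to exact regulation in the sense of Definition 2.1.

### 6.2 The Role of Assumption 2

Let $\mathcal P=\{0,1\}^{\mathbb N}$, and let $\chi\ge0$ be a smooth function supported in $(0,1)$ with integral one. With $w\in\mathbb R^2$, consider

$$
\begin{aligned}
\dot w&=\pi\sum_{k\ge1}\mu_k4^{-k}\chi(4^{-k}t-1)\begin{bmatrix}0&1\\-1&0\end{bmatrix}w,\\
\dot e&=u-\sum_{k\ge1}\chi(t-3\cdot4^k)\,[1\ \ 0]\,w .
\end{aligned}
$$

Assumption 1 holds. On a late window of fixed length, all ideal inputs are bounded multiples of one known function, so $D\le1$. Nevertheless, no exact regulator exists.

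Suppose there were one, and take $e(0)=0$ and $w(0)=\operatorname{col}(1,0)$. The $k$th pulse of $u^\star$ has sign $(-1)^{\mu_1+\dots+\mu_k}$. Before this pulse, $(e,\zeta)$ depends only on $\mu_1,\dots,\mu_{k-1}$.

Compare the two choices of $\mu_k$, and let $\bar e$ be the larger of their peak errors during the pulse. By Gronwall's inequality, the two inputs differ by at most $M\bar e$ during the pulse, with $M$ independent of $k$. Integrating the difference of the error equations gives $2\le(M+2)\bar e$. Choosing each $\mu_k$ in turn to produce the larger error yields $\limsup|e|\ge2/(M+2)$, a contradiction.

## 7 Conclusion

Under Assumptions 1 and 2, finite window dimension of the ideal inputs is necessary and sufficient for exact regulation by a finite-dimensional, uniformly bounded Lipschitz controller. It plays the role that finite linear parameterization plays for linear internal models. For a known exosystem, it also determines the least order up to a universal factor and an additive term $r+20$.

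The regulator constructed here establishes existence. It uses the future time dependence of the candidate models and stores information at very small amplitudes. No convergence rate or tolerance to persistent noise is claimed. The best constant in (8), and the exact condition for uncertain exosystems outside Assumption 2, are not determined here.

## Appendix A Proofs of the Remaining Results

### A.1 Proof of Theorem 3.1(i)

Consider an exact regulator of order $N$ with zero plant initial state. Let $\Lambda\ge1$ be a Lipschitz constant of $f$ and $h$ on a ball containing all values of $(\zeta,e)$. Fix $L>0$ and $0<\varepsilon\le1$.

*Reduction to finitely many trajectories.* By Lemma 2.1, there is a finite subset of $\mathcal P$ that contains, for each $\mu$, a point $\mu'$ with

$$
\|R(\tau,\mu)\Phi_S(\tau,t;\mu)-R(\tau,\mu')\Phi_S(\tau,t;\mu')\|\le\varepsilon\qquad(0\le t\le\tau\le t+L).
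$$

If $|w_0|\le M_S^{-2}$, then $w_0'=\Phi_S(0,t;\mu')\Phi_S(t,0;\mu)w_0$ lies in the unit ball, and $|\psi_\mu w_0-\psi_{\mu'}w_0'|\le\varepsilon$ on $[t,t+L]$. Approximate $w_0'$ by a point of a fixed finite net of the unit ball. We obtain a finite set $\mathcal F$ of closed-loop trajectories, independent of $t$, with the following property. On each window $[t,t+L]$, every member of $M_S^{-2}\mathcal U$ is within $2\varepsilon$ of the ideal input of some trajectory in $\mathcal F$.

*Reproduction of the ideal input.* Along each trajectory, $\dot E$ is bounded and $E_1\to0$. Repeated use of Barbalat's lemma gives $E\to0$, and (4) gives $z\to0$. Also by (4),

$$
u-u^\star=\frac d{dt}\Big(\frac{E_r}b\Big)+\frac{\dot bE_r}{b^2}-\frac{\alpha E+\gamma z}b .
$$

Hence $\int_\tau^{\tau+\varepsilon}(u-u^\star)\to0$. The ideal inputs have a common Lipschitz constant. Thus, for all large $\tau$ and all trajectories in $\mathcal F$,

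$$
\Big|u^\star(\tau)-\frac1\varepsilon\int_\tau^{\tau+\varepsilon}u\Big|\le M\varepsilon, \tag{25}
$$

where $M$ is independent of $L$ and $\varepsilon$.

*Counting.* Put $\delta=\varepsilon e^{-\Lambda(L+1)}/(3\Lambda)$. Take $t$ so large that (25) and $|e|\le\delta$ hold from time $t$ onward throughout $\mathcal F$. If two of these trajectories satisfy $|\zeta(t)-\zeta'(t)|\le\delta$, Gronwall's inequality gives

$$
|u-u'|\le3\Lambda\delta e^{\Lambda(L+1)}=\varepsilon\qquad\text{on }[t,t+L+1].
$$

By (25), their ideal inputs differ by at most $(2M+1)\varepsilon$ on $[t,t+L]$. The range of $\zeta$ can be divided into at most $(C/\delta)^N$ cells of diameter at most $\delta$. Therefore

$$
\limsup_{t\to\infty}\mathcal N\big(M_S^{-2}\mathcal U;t,L,(2M+5)\varepsilon\big)\le(3C\Lambda e^\Lambda)^Ne^{N\Lambda L}\varepsilon^{-N}.
$$

The constants do not depend on $L$ or $\varepsilon$. By scale invariance, $D\le N$. ∎

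### A.2 Proof of Lemma 5.1

For $y=\psi_{\mu,2}v$, put $Y=\operatorname{col}(y,\dots,y^{(m-1)})$ and $V(t)=|Y(t)|+e^{-\lambda t}|v|$. By (6) and Lemma 2.1, there is $c_1$ such that $|Y(0)|\le c_1|v|$, $|y^{(m)}|\le c_1V$, and $|\dot V|\le c_1V$ almost everywhere. In particular,

$$
V(\tau)\le e^{c_1(t-\tau)}V(t)\qquad(\tau\le t).
$$

Let $A_0$ be the upper shift matrix and $\mathbf e_i$ the standard basis vectors. For $\varkappa\ge1$, set $G_i=\binom mi\varkappa^i$ and $F=A_0-G\mathbf e_1^T$. Conjugation by $\operatorname{diag}(1,\varkappa,\dots,\varkappa^{m-1})$ turns $F$ into $\varkappa$ times a fixed matrix whose eigenvalues all equal $-1$. Hence $|e^{Ft}\mathbf e_m|\le c_2e^{-\varkappa t/2}$, with $c_2$ independent of $\varkappa$.

The filter state $\eta=J_{\mu,2}v$ satisfies $\frac d{dt}(Y-\eta)=F(Y-\eta)+\mathbf e_my^{(m)}$. For $\varkappa>2c_1$, variation of constants gives

$$
|Y(t)-\eta(t)|\le c_1\|e^{Ft}\||v|+\frac{c_1c_2}{\varkappa/2-c_1}V(t).
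$$

Choose $\varkappa$ so that the last coefficient is at most $\frac12$. Absorbing $\frac12|Y(t)|$ gives $|Y(t)|\le2|\eta(t)|+Me^{-\lambda_ft}|v|$ for some $\lambda_f>0$. This implies (13). ∎

### A.3 Proof of Lemma 5.3

We use the high-gain observer technique of [16]. Put $\tilde\eta=\eta-\eta^\star$ and

$$
\sigma=\sum_{i=1}^r\binom{r-1}{i-1}E_i,\qquad \chi=\operatorname{col}(E_1,\dots,E_{r-1},\ z,\ \tilde\eta-GE_r/b).
$$

By (4) and (16), the input cancels from the last component of $\dot\chi$. Thus $\dot\chi=A_\chi\chi+B_\chi\sigma$ with bounded coefficients. The matrix $A_\chi$ is block triangular. Its diagonal blocks are a companion matrix with all eigenvalues $-1$, the matrix $A_z$, and $F$. It is therefore uniformly exponentially stable. The matrix

$$
P(t,\mu)=\int_t^\infty\Phi_{A_\chi}(\tau,t)^T\Phi_{A_\chi}(\tau,t)\,d\tau
$$

has uniform positive upper and lower bounds and satisfies $\dot P+A_\chi^TP+PA_\chi=-I$.

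For gains $k_s,k_o\ge1$, define the stabilizer by

$$
\dot{\hat E}_i=\hat E_{i+1}+\binom rik_o^i(e-\hat E_1),\qquad u_s=-k_s\sum_{i=1}^r\binom{r-1}{i-1}\hat E_i,
$$

where $\hat E_{r+1}=0$. The scaled errors $\epsilon_i=k_o^{r-i}(E_i-\hat E_i)$ satisfy $|E-\hat E|\le|\epsilon|$ and $\dot\epsilon=k_oF_1\epsilon+\mathbf e_r\dot E_r$, where $F_1$ is a fixed Hurwitz matrix. Let $F_1^TP_o+P_oF_1=-I$.

The Lipschitz condition on $\mathcal H$ gives $|u-u^\star-u_s|\le2|\tilde\eta|+|d|$. Hence, with $c$ independent of the gains,

$$
\begin{aligned}
\sigma\dot\sigma&\le-k_sb_{\min}\sigma^2+c|\sigma|\big(|\chi|+|\sigma|+k_s|\epsilon|+|d|\big),\\
|\dot E_r|&\le c\big(|\chi|+k_s|\sigma|+k_s|\epsilon|+|d|\big).
\end{aligned}
$$

For $V=\chi^TP\chi+\sigma^2/2+\epsilon^TP_o\epsilon$, Young's inequality gives

$$
\dot V\le-\tfrac12|\chi|^2-(k_sb_{\min}-c')\sigma^2-(k_o-c'k_s^2)|\epsilon|^2+d^2,
$$

with $c'$ independent of the gains. Choose first $k_s$ and then $k_o$ so that both coefficients in parentheses are at least one. Then $\dot V\le-2\lambda_0V+d^2$ for some $\lambda_0>0$. For these fixed gains, $V$ is uniformly equivalent to $|\Xi|^2$, and integration gives (17). ∎
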